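\documentclass[preprint]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\begin{frontmatter}

\title{Multivariate Sampling Operators, Preservation of Convexity and the Optimal Number of Nodes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study linear operators which use finitely many values of a function of $d\ge2$ variables and which map convex functions to functions that are convex on an interior cube. Both the nodes and the weights are arbitrary. We prove that a positive, or merely uniformly bounded, operator of this kind needs at least $c\,\eps^{-(d-1/2)}$ nodes to have error $\eps$ on the unit ball of $C^2$. If either linearity or preservation of convexity is given up, $C\eps^{-d/2}$ nodes suffice. We construct positive operators that attain the lower bound for $d\ge6$, and attain it up to a logarithmic factor for $d=5$. For $d\le4$ they use $\eps^{-9d/10}$ nodes, up to a logarithmic factor, and in the plane this exponent is optimal under moment conditions of arbitrarily high order. For $d\ge6$ we also determine the exact order of accuracy of Markov kernels with $N$ target states that preserve the convex order.
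\end{abstract}

\end{frontmatter}

\section{Introduction}

Neural network operators approximate a function by an explicit linear combination of its samples. They go back to Cardaliaguet and Euvrard \cite{CE}, and Costarelli and Spigler \cite{CS} studied multivariate versions with sigmoidal activations. In one variable, linear operators can preserve a great deal of shape. Popoviciu \cite{Po} showed that Bernstein polynomials preserve convexity of every order. Kopotun, Leviatan, Prymak and Shevchuk \cite{KLPS} obtained second-order Jackson estimates for positive operators preserving finitely many orders of convexity. Sidorov \cite{Si} proved that shape-preserving operators of rank $n$ cannot converge faster than $n^{-2}$.

Convexity in several variables is harder to retain. Chang and Davis \cite{CD} proved that a Bernstein polynomial on a triangle is convex when its control net is convex, but convexity of the sampled function is not sufficient; see Sauer \cite{Sa}. Chon\'e and Le Meur \cite{CL} showed that convex finite element functions on prescribed regular meshes need not be dense among convex functions, and Mirebeau \cite{Mi} avoided this obstruction by adapting stencils to the function. Shvedov \cite{Sh} established approximation by convex polynomials, and Park and Kim \cite{PK} studied approximation by input-convex networks. Bonito, Cohen, Dahmen, DeVore, Petrova and Siegel \cite{BCD} determined sampling rates for classes of convex functions and found that linear methods on tensor grids are in general suboptimal. There convexity is information about the unknown function. Here it is a constraint on a linear operator.

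This paper was prompted by the work of Acu and Ra\c sa \cite{AR}. Their univariate operators, built from recursively averaged kernels, are positive, preserve convexity on interior intervals, and have error $O(n^{-2})$ on $C^2$ with $2n+1$ nodes. Thus $O(\eps^{-1/2})$ samples give accuracy $\eps$, just as they do without a shape constraint. We ask how many samples are needed in $d$ variables when the kernel, and also the nodes, may be chosen freely.

Let $N(\eps)$ be the least number of nodes of a positive operator that preserves convexity on an interior cube and has error at most $\eps$ there on the unit ball of $C^2$. The unconstrained order is $\eps^{-d/2}$. Our main result, Theorem~\ref{thm:main}, states that
\[
N(\eps)\asymp\eps^{-(d-1/2)},\qquad d\ge6 .
\]
So preservation of convexity almost squares the number of samples. The lower bound holds for all $d\ge2$ and all uniformly bounded operators, and it is sharp up to a logarithmic factor for $d=5$. For $2\le d\le4$ we obtain the upper bound $\eps^{-9d/10}$, up to a logarithmic factor. In the plane we prove that the exponent $9/5$ cannot be lowered if the weights satisfy moment conditions of arbitrarily high order. We do not determine the exponent for $d=3,4$, nor for $d=2$ without moment conditions.

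The lower bound comes from thin tubes in a random direction. If there are too few nodes, a typical tube through a node meets no distant node, and the operator cannot detect curvature along the tube. For the upper bound we introduce integral operators which add a definite amount of convexity in all directions. We discretize them by a cubature formula which only has to be accurate for convex functions that are constant in one direction. This reduction from $d$ to $d-1$ variables accounts for the term $1/2$ in the exponent. The nodes are chosen at random, and uniform grids cannot attain these rates.

Finally, a positive operator preserving constants is a Markov kernel, and preservation of convexity means that the kernel respects the convex order of probability measures. Jourdain and Pag\`es \cite{JP} review such discretizations on the line, together with multivariate ones that depend on the given measures. For $d\ge6$ we show that the best kernel with $N$ target states, acting on all measures at once, has Wasserstein error of exact order $N^{-1/(2d-1)}$.

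\section{Sampling operators}\label{s2}

Fix $d\ge2$, $0<\rho<1$ and $q\ge2$, and set
\[
Q=[-1,1]^d,\qquad K=[-\rho,\rho]^d .
\]
The positive constants $c,C$, and the meaning of ``sufficiently small'', depend only on $d,\rho,q$. A \emph{sampling operator} with a finite set of nodes $X\subset Q$ is a map $L:C(Q)\to C(K)$ of the form
\[
(Lf)(x)=\sum_{y\in X}u_y(x)f(y),\qquad u_y\in C(K).
\]
Its norm is $\|L\|=\max_K\sum_y|u_y|$, and it is positive if all $u_y\ge0$. It \emph{preserves convexity} if $Lf$ is convex on $K$ for every convex $f\in C(Q)$. Such an operator maps affine functions to affine functions. We put
\[
e(L)=\sup_{\|f\|_{C^2(Q)}\le1}\ \max_K|Lf-f|,
\]
where $\|f\|_{C^2}=\max|f|+\max|\nabla f|+\max\|D^2f\|$. For positive $L$ we have $\|L\|\le1+e(L)$, and we define the discrete absolute moment
\[
M_q(L)=\max_{x\in K}\sum_{y\in X}u_y(x)|y-x|^q .
\]

Let $N(\eps)$ be the least number of nodes of a positive, convexity-preserving sampling operator with $e(L)\le\eps$. Let $N_q(\eps)\ge N(\eps)$ be the least number when we also require $M_q(L)\le\eps^{q/2}$.

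\begin{remark}
Piecewise multilinear interpolation on a uniform grid is positive and has error $\eps$ with $C\eps^{-d/2}$ nodes. For convex $f$, the largest convex function not exceeding the same data lies between $f$ and this interpolant. Hence a nonlinear method with convex output also needs only $C\eps^{-d/2}$ nodes.
\end{remark}

We write $B(x,r)$ for the closed Euclidean ball, $\Delta f$ for the Laplacian, $D^2f[z]=z^{\mathsf T}(D^2f)z$, and
\[
\Delta_z^2g(x)=g(x+z)-2g(x)+g(x-z).
\]
For a unit vector $v$, the orthogonal projection onto $v^\perp$ is denoted by $P_v$. We fix two smooth nonnegative functions. The first, $\phi$, is supported in $B(0,1)$ and has integral one; we set $\phi_r=r^{-d}\phi(\cdot/r)$. The second, $\zeta$, is supported in the interior of $Q$ and satisfies $\sum_{\alpha\in\Z^d}\zeta(\cdot-\alpha)=1$.

\begin{lemma}\label{lem:osc}
If $F$ is smooth and convex on $B(z,2r)$, there is an affine function $A$ such that
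\[
\max_{B(z,r)}\bigl(|F-A|+r|\nabla(F-A)|\bigr)\le Cr^{2-d}\int_{B(z,2r)}\Delta F .
\]
\end{lemma}

\begin{proof}
Since $\|D^2F\|\le\Delta F$, two applications of the Poincar\'e inequality give an affine $A$ with $\int_{B(z,2r)}|F-A|\le Cr^2\int_{B(z,2r)}\Delta F$. For a convex function $G$, the maximum of $|G|+r|\nabla G|$ on $B(z,r)$ is at most $C$ times the mean of $|G|$ on $B(z,2r)$; see \cite[Section~6.3]{EG}. Take $G=F-A$.
\end{proof}

\section{A lower bound for the number of nodes}\label{s3}

Fix a smooth $\theta\ge0$, supported in $\frac12K$, with integral one. For a unit vector $v$ and $0<t\le\rho/2$, consider the seminorm
\[
J_{v,t}(g)=\int\theta(x)\,|\Delta^2_{tv}g(x)|\,dx,\qquad g\in C(K).
\]
Clearly,
\begin{equation}\label{eq:JL1}
J_{v,t}(g)\le C\int_K|g| .
\end{equation}
If $g(x)=\cos(\xi\cdot x)$ and $t\,v\cdot\xi=\pi$, then $\Delta^2_{tv}g=-4g$. For sufficiently large $|\xi|$, the Riemann--Lebesgue lemma therefore gives
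\begin{equation}\label{eq:Jcos}
J_{v,t}(g)\ge4\int\theta g^2\ge1 .
\end{equation}

\begin{lemma}\label{lem:key}
Let $L$ preserve convexity and let $e(L)\le\eps\le1$. Suppose that $a,b\ge0$ and that $f\in C^2(Q)$ satisfies
\[
|D^2f(y)[z]|\le a(v\cdot z)^2+b|P_vz|^2,\qquad y\in Q,\ z\in\R^d .
\]
Then $J_{v,t}(Lf)\le Ct^2(a+\eps b)$.
\end{lemma}

\begin{proof}
Let $G(y)=\frac a2(v\cdot y)^2+\frac b2|P_vy|^2$. The functions $G\pm f$ are convex, so $|\Delta^2_{tv}Lf|\le\Delta^2_{tv}LG$. Since $\Delta^2_{tv}G=at^2$,
\[
J_{v,t}(Lf)\le at^2+\int(\Delta^2_{tv}\theta)\,(LG-G)\le at^2+Ct^2\eps(a+b). \qedhere
\]
\end{proof}

\begin{theorem}\label{thm:lower}
Let $\eps>0$ be sufficiently small and let $\Lambda\ge1$. If a sampling operator $L$ with $N$ nodes preserves convexity, $\|L\|\le\Lambda$ and $e(L)\le\eps$, then
\[
N\ge c\,\Lambda^{-d}\eps^{-(d-1/2)} .
\]
\end{theorem}

\begin{proof}
Let $A\ge1$ be a constant to be chosen at the end. The constants $C$ below do not depend on $A$, and $\eps$ is taken small in terms of $A$. Set
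\[
\delta=\sqrt\eps,\qquad s=\frac1{A\delta},\qquad t=\frac\pi s,\qquad
\ell=A^2\delta,\qquad r=\ell\delta,\qquad M=AN\ell^d .
\]

Call a node $y$ \emph{crowded} if $B(y,2\ell)$ contains more than $M$ nodes. Let $Z$ be the union of the balls $B(y,3\ell)$ over all crowded nodes. Every point of $Z$ is within distance $5\ell$ of more than $M$ nodes, so
\[
|Z|\le CN\ell^d/M=C/A .
\]
The function $\Theta=1-\mathbf 1_Z*\phi_\ell$ takes values in $[0,1]$ and vanishes on $B(y,2\ell)$ for every crowded $y$. Its derivatives of order $j\le2$ are bounded by $C\ell^{-j}\le Cs^j$, and $\int(1-\Theta)=|Z|$. For a unit vector $v$, put
\[
f_v(y)=\Theta(y)\cos(s\,v\cdot y).
\]
Then $|Lf_v-f_v|\le C\eps s^2=C/A^2$ on $K$. By \eqref{eq:JL1} and \eqref{eq:Jcos},
\begin{equation}\label{eq:l1}
J_{v,t}(Lf_v)\ge1-C/A .
\end{equation}

Next we construct a function which varies slowly in the direction $v$ and has almost the same samples as $f_v$. By rotating and dilating the translates of $\zeta$, we obtain a partition of unity $(\chi_T)$ subordinate to boxes $T$ of bounded overlap. Each box has length $\ell$ in the direction $v$ and a cross-section of diameter $r$, and
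\[
|D^2\chi_T[z]|\le C\bigl(\ell^{-2}(v\cdot z)^2+r^{-2}|P_vz|^2\bigr).
\]
Fix an ordering of $X$. For each box $T$ meeting $X$, let $y_T$ be the first node in $T$, and define
\[
g_v=\sum_{T\cap X\ne\emptyset}f_v(y_T)\chi_T .
\]
Since $\eps r^{-2}=\ell^{-2}$, Lemma~\ref{lem:key} yields
\begin{equation}\label{eq:l2}
J_{v,t}(Lg_v)\le Ct^2\ell^{-2}\le C/A^2 .
\end{equation}

At a node $y$, the value $g_v(y)$ is a convex combination of values $f_v(y')$ at nodes $y'$ satisfying
\begin{equation}\label{eq:tube}
|y'-y|\le2\ell,\qquad |P_v(y'-y)|\le r .
\end{equation}
If $y$ is crowded, it follows that $g_v(y)=f_v(y)=0$.

Suppose that $y$ is not crowded, and let $v$ be uniformly distributed on the unit sphere. For $z\ne0$ we have $\mathbb P(|P_vz|\le r)\le C(r/|z|)^{d-1}$. Hence the probability that \eqref{eq:tube} holds for some node $y'$ with $|y'-y|\ge\delta/\Lambda$ is at most $CM(\Lambda\ell)^{d-1}$. On this event $|f_v(y)-g_v(y)|\le2$. Outside it, the difference is at most $Cs\delta/\Lambda$. Thus every node satisfies
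\[
\mathbb E|f_v(y)-g_v(y)|\le\frac{C}{A\Lambda}+CAN\Lambda^{d-1}\ell^{2d-1}.
\]
Using \eqref{eq:JL1} and $\sum_y|u_y|\le\Lambda$, we get
\[
\mathbb E\,J_{v,t}\bigl(L(f_v-g_v)\bigr)\le C/A+CAN\Lambda^d\ell^{2d-1}.
\]
Together with \eqref{eq:l1} and \eqref{eq:l2}, this gives
\[
1\le C/A+CA^{4d-1}\Lambda^dN\eps^{d-1/2}.
\]
The choice $A=\max\{1,2C\}$ completes the proof.
\end{proof}

\begin{cor}
Let $\Phi\in C(\R^d)$ be compactly supported, and suppose that $\sum_{j\in\Z^d}\Phi(x-j)=1$ and $\sum_{j\in\Z^d}j\,\Phi(x-j)=x$. Then, for all large $n$, the operator
\[
(L_nf)(x)=\sum_{j\in\Z^d\cap nQ}\Phi(nx-j)f(j/n)
\]
does not preserve convexity on $K$. This applies to the tensor products of the kernels $\varphi_k$, $k\ge1$, of \cite{AR}.
\end{cor}

\begin{proof}
The norms $\|L_n\|$ are bounded, and Taylor's formula gives $e(L_n)=O(n^{-2})$. If $L_n$ preserved convexity, Theorem~\ref{thm:lower} would bound $(2n+1)^d$ from below by a fixed multiple of $n^{2d-1}$. This is false for large $n$. For the kernels $\varphi_k$, the two identities follow from \cite[Proposition~2.1 and Corollary~5.1]{AR}.
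\end{proof}

\begin{remark}\label{rem:grid}
Lemma~\ref{lem:key} also explains why we shall not use uniform grids. Suppose that $L$ preserves convexity, $e(L)\le\eps$ and $X\subset n^{-1}\Z^d$. Let $s=1/(A\sqrt\eps)$ with $A$ large, and let $n'\in[s,s+n]$ be a multiple of $n$. Put
\[
\xi=(2\pi n',s,0,\dots,0),\qquad v=(-s,2\pi n',0,\dots,0)/|\xi|,\qquad t=\pi/(sv_2).
\]
The functions $\cos(sy_2)$ and $\cos(\xi\cdot y)$ have the same samples. Apply \eqref{eq:Jcos} to the first and Lemma~\ref{lem:key}, with $a=0$ and $b=|\xi|^2$, to the second. We obtain $1-C/A^2\le CA^2\eps^2(n+s)^2$, so $n\ge c/\eps$ for small $\eps$. The full grid then has at least $c\eps^{-d}$ points.
\end{remark}

\section{A family of integral operators}\label{s4}

Let $\beta=d+q$ and $\psi(z)=c_\beta(1+|z|^2)^{-\beta}$, where $c_\beta$ is such that $\int\psi=1$. For $0<\delta\le1$, $x\in Q$ and $y\in\R^d$, define
\[
s(x)=\delta\Bigl(1+\frac{|x|^2}2\Bigr),\qquad
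\Psi(x,y)=s(x)^{-d}\psi\Bigl(\frac{y-x}{s(x)}\Bigr).
\]
From $\Psi=c_\beta s^{2\beta-d}(s^2+|y-x|^2)^{-\beta}$ we see that the derivatives in $(x,y)$ satisfy
\begin{equation}\label{eq:Psi}
|\partial^\gamma\Psi|\le C_\gamma\delta^{-|\gamma|}\Psi .
\end{equation}
In particular, $\Psi(x,y)$ and $\Psi(x,y')$ are comparable when $|y-y'|\le C\delta$. The operator
\[
(Tf)(x)=\int_{\R^d}\Psi(x,y)f(y)\,dy=\int_{\R^d}\psi(z)f\bigl(x+s(x)z\bigr)\,dz
\]
reproduces affine functions. It is known that averaging with a convex, position-dependent scale preserves convexity; see the treatment of ARCH models in \cite{JP}. We need a quantitative form of this fact.

Let $\mathcal C$ be the class of smooth convex functions on $\R^d$ with bounded first and second derivatives.

\begin{prop}\label{prop:gain}
For every $f\in\mathcal C$, $x\in Q$ and unit vector $v$,
\[
\partial_v^2(Tf)(x)\ge c\int_{\R^d}\Psi(x,y)\bigl(\partial_v^2f(y)+\delta^2\Delta f(y)\bigr)\,dy .
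\]
\end{prop}

\begin{proof}
Write $y=x+s(x)z$ and $w=\delta(x\cdot v)z$. Differentiation gives
\begin{equation}\label{eq:hess}
\partial_v^2(Tf)(x)=\int\psi(z)D^2f(y)[v+w]\,dz+\delta\int\psi(z)\,z\cdot\nabla f(y)\,dz .
\end{equation}
Put $c_0=1/(2\beta-2)$. Since $z\psi=-c_0\nabla\bigl((1+|z|^2)\psi\bigr)$, integration by parts shows that the second term equals
\[
c_0\delta s(x)\int(1+|z|^2)\psi(z)\Delta f(y)\,dz
\ge c_0\delta^2\int(1+|z|^2)\psi(z)\Delta f(y)\,dz .
\]
The form $D^2f(y)$ is positive semidefinite, $c_0/d\le1$, and $|w|^2\le d\delta^2|z|^2$. Therefore
\[
D^2f(y)[v+w]\ge\frac{c_0}{d}\Bigl(\frac12D^2f(y)[v]-D^2f(y)[w]\Bigr)
\ge\frac{c_0}{2d}\partial_v^2f(y)-c_0\delta^2|z|^2\Delta f(y).
\]
When both estimates are inserted in \eqref{eq:hess}, the terms containing $|z|^2$ cancel, and the assertion follows.
\end{proof}

\section{A family of cubature formulas}\label{s5}

We use the stratified antithetic rule of Haber \cite{Ha}. Let $p\ge2$ be an integer, and tile $\R^d$ by the cubes $I=(j+[0,1)^d)/p$, $j\in\Z^d$. In each of the $p^d$ cubes contained in $[0,1)^d$ choose independently a uniformly distributed point $Y_I$. Extend this choice $\Z^d$-periodically, and let $Y_I'$ be the reflection of $Y_I$ in the center of $I$. Let $\nu$ be the periodic measure that places mass $\frac12p^{-d}$ at each $Y_I$ and each $Y'_I$. The remainder of the rule is
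\[
\mathcal R(F)=\int F\,d\nu-\int F(z)\,dz .
\]

Put $R=4\sqrt d$. Let $\mathcal G$ be the class of convex, $1$-Lipschitz functions $g:B(0,R)\to[-1,1]$ such that $g=g\circ P_v$ for some unit vector $v$. We write $\|\cdot\|_*$ for the $C^{d+3}$ norm and define
\[
\kappa(\nu)=\sup\bigl\{|\mathcal R(\chi g)|:\ g\in\mathcal G,\ \operatorname{supp}\chi\subset2Q,\ \|\chi\|_*\le1\bigr\}.
\]
Since $d\ge2$, every affine function is a multiple of a member of $\mathcal G$.

Two classical results will be used. By Bronshtein's theorem \cite{Br} (see also \cite[Corollary~2.7.10]{VW}), the convex, $1$-Lipschitz functions bounded by one on a fixed ball of $\R^k$ have a uniform $\tau$-net with at most $\exp(C\tau^{-k/2})$ elements. Next, suppose that each of $Z_1,\dots,Z_m$ is a sum of independent centered random variables bounded by constants $c_i$ with $\sum c_i^2\le\sigma^2$. Then Hoeffding's inequality gives
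\begin{equation}\label{eq:max}
\mathbb E\max_j|Z_j|\le C\sigma\sqrt{\log(2m)};
\end{equation}
see \cite[Section~2.2]{VW}.

\begin{prop}\label{prop:cub}
For every $p\ge2$ there is a realization of $\nu$ with $\kappa(\nu)\le C\kappa_p$, where
\[
\kappa_p=\begin{cases}p^{-5/2}\log p,&2\le d\le5,\\ p^{-2d/(d-1)},&d\ge6.\end{cases}
\]
\end{prop}

\begin{proof}
It is enough to prove that, for each fixed $\chi$ supported in $3Q$ with $\|\chi\|_{C^2}\le1$,
\begin{equation}\label{eq:fixed}
\mathbb E\sup_{g\in\mathcal G}|\mathcal R(\chi g)|\le C\kappa_p .
\end{equation}
Indeed, let $\chi_1$ be a smooth function equal to one on $2Q$ and supported in $3Q$. Every test function in the definition of $\kappa(\nu)$ has an expansion
\[
\sum_{j\in\Z^d}c_j\chi_1(z)e^{i\pi j\cdot z/3},\qquad |c_j|\le C(1+|j|)^{-d-3}.
\]
Applying \eqref{eq:fixed} to the real and imaginary parts of $\chi_1e^{i\pi j\cdot z/3}$, we find
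$\mathbb E\kappa(\nu)\le C\kappa_p\sum_j(1+|j|)^{-d-1}\le C\kappa_p$.

Let $\osc_IF$ be the uniform distance on $I$ from $F$ to the affine functions. The contribution of $I$ to $\mathcal R(F)$ has mean zero and vanishes for affine $F$. It is therefore bounded by $2p^{-d}\osc_IF$. Each period class has $6^d$ cubes in $3Q$, and different classes are independent. Hence, for $F$ supported in $3Q$, the variable $\mathcal R(F)$ satisfies the hypothesis of \eqref{eq:max} with
\begin{equation}\label{eq:sigma}
\sigma^2=Cp^{-2d}\sum_{I\subset3Q}(\osc_IF)^2 .
\end{equation}

Let $g\in\mathcal G$. Apply Lemma~\ref{lem:osc} to a mollification $\tilde g$ of $g$ on the balls circumscribed about the cubes $I\subset3Q$. The doubled balls have bounded overlap and lie in $B(0,\frac72\sqrt d)$. The integral of $\Delta\tilde g$ over this ball is at most $C$, by the divergence theorem. In the limit we obtain $\sum_{I\subset3Q}\osc_Ig\le Cp^{d-2}$. If $z_I$ is the center of $I$, then
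\[
\chi g=\chi(z_I)g+g(z_I)\chi-\chi(z_I)g(z_I)+O(p^{-2})\qquad\text{on }I.
\]
Consequently,
\begin{equation}\label{eq:sumosc}
\sum_{I\subset3Q}\osc_I(\chi g)\le Cp^{d-2},\qquad g\in\mathcal G .
\end{equation}

Suppose first that $d\ge3$. We apply Dudley's chaining argument. Each $g\in\mathcal G$ is the composition of a convex function of $d-1$ variables with a matrix having orthonormal rows. These matrices have a $\tau$-net of size polynomial in $1/\tau$. By Bronshtein's theorem, for $\tau_i=2^{-i}$ there are $\tau_i$-nets $\mathcal G_i\subset\mathcal G$ with
\[
\mathcal G_0=\{0\},\qquad \log|\mathcal G_i|\le C\tau_i^{-(d-1)/2}.
\]
Choose $g_i\in\mathcal G_i$ within $\tau_i$ of $g$, and write $g=(g-g_k)+\sum_{i=1}^k(g_i-g_{i-1})$. For $F=\chi(g_i-g_{i-1})$ we have $\osc_IF\le3\tau_i$. Together with \eqref{eq:sumosc}, this gives
\[
\sum_{I\subset3Q}(\osc_IF)^2\le C\min\{p^d\tau_i^2,\ p^{d-2}\tau_i\}.
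\]
There are at most $|\mathcal G_i||\mathcal G_{i-1}|$ such functions $F$. By \eqref{eq:max} and \eqref{eq:sigma}, the left-hand side of \eqref{eq:fixed} is at most
\[
C\tau_k+C\sum_{i=1}^kp^{-d/2}\min\bigl\{\tau_i^{(5-d)/4},\ p^{-1}\tau_i^{(3-d)/4}\bigr\}.
\]
Take $k$ such that $\tau_k\asymp p^{-2d/(d-1)}$. If $d\ge6$, the first entries of the minima form a geometric progression, and the sum is at most $Cp^{-d/2}\tau_k^{(5-d)/4}\le C\tau_k$. If $3\le d\le5$, use the first entry for $\tau_i\le p^{-2}$ and the second otherwise. Each summand is then at most $p^{-5/2}$. Since $k\le C\log p$ and $\tau_k\le Cp^{-5/2}$, we again obtain \eqref{eq:fixed}.

Finally, let $d=2$. Every $g\in\mathcal G$ is the sum of a constant in $[-1,1]$ and an integral of the ramps
\begin{equation}\label{eq:ramp}
r_{w,t}(z)=(w\cdot z-t)_+,\qquad |w|=1,
\end{equation}
over $|t|\le R$, against a signed measure of total variation at most three. It thus suffices to take the supremum over the constant one and these ramps. For any of them, the product $F$ with $\chi$ has Lipschitz constant at most $C$, so $\osc_IF\le C/p$. By \eqref{eq:sigma} and \eqref{eq:sumosc}, $\sigma^2\le Cp^{-5}$. The ramps have a $p^{-3}$-net with $Cp^6$ elements, and \eqref{eq:max} gives \eqref{eq:fixed}.
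\end{proof}

We now pass from functions that are constant in one direction to arbitrary convex functions. Assume that $\kappa=\kappa(\nu)$ is sufficiently small. The Gram matrices of $1,z_1,\dots,z_d$ in $L^2(\zeta\,d\nu)$ and in $L^2(\zeta\,dz)$ differ by $O(\kappa)$. The orthogonal projection onto the affine functions in $L^2(\zeta\,d\nu)$ therefore has the form
\begin{equation}\label{eq:Pi}
(\Pi F)(z)=\int k(z,z')F(z')\zeta(z')\,d\nu(z'),
\end{equation}
where $k$ is affine in each variable and its coefficients are bounded by $C$. By periodicity, $\int\zeta\,d\nu=1$.

\begin{lemma}\label{lem:local}
Let $F\in\mathcal C$ and let $\chi$ be smooth and supported in $Q$. For every unit vector $v$,
\[
\bigl|\mathcal R\bigl(\chi(F-\Pi F)\bigr)\bigr|\le C\|\chi\|_*\int_{B(0,4R)}\bigl(\partial_v^2F+\kappa\,\Delta F\bigr).
\]
\end{lemma}

\begin{proof}
Assume that $\|\chi\|_*=1$ and put $J=\int_{B(0,4R)}\Delta F$. Neither side changes if an affine function is subtracted from $F$. By Lemma~\ref{lem:osc}, we may suppose that $|F|+|\nabla F|\le CJ$ on $B(0,2R)$. Then $|\mathcal R(\chi\Pi F)|\le C\kappa J$, by \eqref{eq:Pi}.

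For $|t|\le R$, the function $g_t(z)=F(P_vz+tv)$ belongs to $CJ\,\mathcal G$. On $B(0,R)$ define
\[
U(z)=\frac{R+v\cdot z}{2R}g_R(z)+\frac{R-v\cdot z}{2R}g_{-R}(z),\qquad
W=g_R-2g_0+g_{-R}.
\]
Absorbing the affine factors into $\chi$, we get $|\mathcal R(\chi U)|\le C\kappa J$. On the segment $\{P_vz+tv:|t|\le R\}$, the difference between the chord of $F$ and $F$ is concave, vanishes at the endpoints, and equals $W(z)/2$ at the midpoint. Hence
\[
0\le U-F\le W .
\]
Let $\chi_0$ be a fixed smooth function with values in $[0,1]$, equal to one on $Q$ and supported in $2Q$. Since $\nu$ is positive,
\[
|\mathcal R(\chi(U-F))|\le\int\chi_0W\,d\nu+\int\chi_0W\,dz
=\mathcal R(\chi_0W)+2\int\chi_0W\,dz .
\]
The first term on the right is at most $C\kappa J$. The second is at most $C\int_{B(0,2R)}\partial_v^2F$, because
\[
W(z)=\int_{-R}^R(R-|t|)\,\partial_v^2F(P_vz+tv)\,dt .
\]
Adding these estimates proves the lemma.
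\end{proof}

\section{Convexity-preserving sampling operators}\label{s6}

The error in Lemma~\ref{lem:local} has the same form as the gain in Proposition~\ref{prop:gain}. This allows us to discretize $T$ without losing convexity.

\begin{prop}\label{prop:construct}
Let $\delta>0$ be sufficiently small and suppose that $\kappa(\nu)\le\delta^2$. There is a positive, convexity-preserving sampling operator $L$ with at most $C(p/\delta)^d$ nodes such that
\[
L1=1,\qquad e(L)\le C\delta^2,\qquad M_q(L)\le C\delta^q .
\]
\end{prop}

\begin{proof}
We first construct an operator with infinitely many nodes. Let $h=\eta\delta$, where $\eta\in(0,1]$ will be fixed below; until then the constants do not depend on $\eta$. For $\alpha\in\Z^d$ and $x\in Q$, set
\[
f_\alpha(z)=f\bigl(h(\alpha+z)\bigr),\qquad
\chi_{\alpha,x}(z)=h^d\,\Psi\bigl(x,h(\alpha+z)\bigr)\zeta(z).
\]
Then $(Tf)(x)=\sum_\alpha\int\chi_{\alpha,x}f_\alpha\,dz$. By \eqref{eq:Psi},
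\begin{equation}\label{eq:chi}
\|\partial_x^\gamma\chi_{\alpha,x}\|_*\le C\delta^{-|\gamma|}h^d\Psi(x,h\alpha),\qquad|\gamma|\le2 .
\end{equation}
For continuous $f$ of at most linear growth, define
\begin{equation}\label{eq:S}
(Sf)(x)=(Tf)(x)+\sum_{\alpha\in\Z^d}\mathcal R\bigl(\chi_{\alpha,x}(f_\alpha-\Pi f_\alpha)\bigr).
\end{equation}
By \eqref{eq:chi}, the series may be differentiated twice term by term. The operator $S$ reproduces affine functions. The Lebesgue integrals of $f$ cancel in \eqref{eq:S}, and \eqref{eq:Pi} gives
\[
(Sf)(x)=\sum_\alpha\int\omega_\alpha(x,z)f_\alpha(z)\zeta(z)\,d\nu(z),
\]
where
\[
\omega_\alpha(x,z)=h^d\Psi\bigl(x,h(\alpha+z)\bigr)-\mathcal R\bigl(\chi_{\alpha,x}\,k(\cdot,z)\bigr).
\]
For $z\in Q$, the last term is bounded by $C\kappa h^d\Psi(x,h\alpha)$. Hence, for small $\delta$,
\begin{equation}\label{eq:omega}
\omega_\alpha\ge0,\qquad
|\partial_x^\gamma\omega_\alpha|\le C\delta^{-|\gamma|}h^d\Psi(x,h\alpha),\qquad|\gamma|\le2 .
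\end{equation}
Thus $Sf=\sum_yw_yf(y)$, with weights $w_y\ge0$ and nodes $y\in h\operatorname{supp}\nu$.

Let $f\in\mathcal C$. Lemma~\ref{lem:local} and \eqref{eq:chi} yield
\[
\begin{aligned}
|\partial_v^2(Sf-Tf)(x)|
&\le C\frac{h^2}{\delta^2}\sum_\alpha\Psi(x,h\alpha)\int_{B(h\alpha,4Rh)}\bigl(\partial_v^2f+\kappa\Delta f\bigr)\\
&\le C\eta^2\int_{\R^d}\Psi(x,y)\bigl(\partial_v^2f(y)+\delta^2\Delta f(y)\bigr)\,dy .
\end{aligned}
\]
Fix $\eta$ so that $C\eta^2$ does not exceed the constant in Proposition~\ref{prop:gain}. Then $Sf$ is convex on $Q$. Every Lipschitz convex function on $\R^d$ is a uniform limit of its mollifications, which belong to $\mathcal C$. Since $S$ is positive and $S1=1$, it maps all these functions to convex functions.

Next we truncate the sum. Let $K'=\frac{1+\rho}2Q$, and let $S^0$ be the part of $S$ with nodes in $K'$. It has at most $C(p/\delta)^d$ nodes. We use \eqref{eq:omega} and compare sums with integrals of $\Psi$. For $x\in K$ and $|\gamma|\le2$ this gives
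\begin{equation}\label{eq:tail}
\begin{gathered}
\sum_yw_y(x)|y-x|^q\le C\delta^q,\\
\sum_{y\notin K'}(1+|y|)\,|\partial^\gamma w_y(x)|\le C\delta^{2\beta-d-2}\le C\delta^q .
\end{gathered}
\end{equation}
With $V=\{-1,1\}^d$, put
\[
(\mathcal Af)(x)=f(0)+2^{-d}\sum_{z\in V}f(z)\,z\cdot x,\qquad
\lambda(f)=2^{-d}\sum_{z\in V}f(z)-f(0).
\]
The operator $\mathcal A$ reproduces affine functions, and $\lambda$ annihilates them. For convex $f\in C(Q)$ we have
\[
\max_Q|f-\mathcal Af|\le C\lambda(f).
\]
To see this, subtract a supporting affine function at the origin; then $f(0)=0$ and $0\le f\le\max_Vf\le2^d\lambda(f)$.

It follows that the subgradients of $g=f-\mathcal Af$ on $K'$ are bounded by $C\lambda(f)$. The supremum $\tilde g$ of the corresponding supporting affine functions is Lipschitz and convex on $\R^d$. It equals $g$ on $K'$ and satisfies $|\tilde g(y)|\le C\lambda(f)(1+|y|)$. Since
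\[
S^0g=S\tilde g-(S-S^0)\tilde g,
\]
estimate \eqref{eq:tail} shows that $S^0g+C_1\delta^q\lambda(f)|x|^2$ is convex on $K$ for a suitable constant $C_1$. Hence the operator
\[
L^1f=S^0(f-\mathcal Af)+\mathcal Af+C_1\delta^q\lambda(f)|x|^2
\]
preserves convexity. It also reproduces affine functions.

It remains to restore positivity. By \eqref{eq:tail},
\[
L^1f-S^0f=(S-S^0)\mathcal Af+C_1\delta^q\lambda(f)|x|^2=\sum_{z\in V\cup\{0\}}c_z(x)f(z),
\]
with $|c_z|\le C_2\delta^q$ on $K$. Define
\[
Lf=\frac{L^1f+C_2\delta^q\sum_{z\in V\cup\{0\}}f(z)}{1+(2^d+1)C_2\delta^q}.
\]
The added term does not depend on $x$, so $L$ preserves convexity. Moreover, $L$ is positive, $L1=1$, and $M_q(L)\le C\delta^q$ by \eqref{eq:tail}. Jensen's inequality gives $M_2(L)\le C\delta^2$. Since $L$ reproduces the coordinate functions up to $C\delta^q$, Taylor's formula yields $e(L)\le C\delta^2$.
\end{proof}

\begin{theorem}\label{thm:main}
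For every $q\ge2$ and all sufficiently small $\eps>0$,
\[
c\,\eps^{-(d-1/2)}\le N(\eps)\le N_q(\eps)\le
\begin{cases}
C\,\eps^{-(d-1/2)},&d\ge6,\\[1mm]
C\,\eps^{-9d/10}\bigl(\log\frac1\eps\bigr)^{2d/5},&2\le d\le5 .
\end{cases}
\]
The upper bounds are attained by operators that preserve constants. In particular, $N(\eps)\asymp\eps^{-(d-1/2)}$ for $d\ge6$, and for $d=5$,
\[
c\,\eps^{-9/2}\le N(\eps)\le C\eps^{-9/2}\log^2(1/\eps).
\]
\end{theorem}

\begin{proof}
The lower bound is Theorem~\ref{thm:lower} with $\Lambda=2$. For the upper bound, take $\delta=c\sqrt\eps$ with $c$ small. By Proposition~\ref{prop:cub}, the condition $\kappa(\nu)\le\delta^2$ can be met with $p\le C\eps^{-(d-1)/(2d)}$ if $d\ge6$, and with $p\le C(\eps^{-1}\log\frac1\eps)^{2/5}$ if $d\le5$. Proposition~\ref{prop:construct} then provides the required operator, with at most $C\eps^{-d/2}p^d$ nodes.
\end{proof}

\section{Operators in two variables}\label{s7}

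For $d=2$, Theorem~\ref{thm:main} leaves a gap between the exponents $3/2$ and $9/5$. Under moment conditions, which hold for all $q$ for the compactly supported kernels of \cite{AR}, the larger exponent is the correct one as $q\to\infty$.

\begin{theorem}\label{thm:plane}
Let $d=2$ and $q>4$. For all sufficiently small $\eps>0$,
\[
c\,\eps^{-9/5+10/q}\le N_q(\eps)\le C\eps^{-9/5}\Bigl(\log\frac1\eps\Bigr)^{4/5}.
\]
\end{theorem}

\begin{proof}
The upper bound is contained in Theorem~\ref{thm:main}. Let $L$ be a positive, convexity-preserving operator with $N$ nodes, $e(L)\le\eps$ and $M_q(L)\le\eps^{q/2}$. Set
\[
\gamma=2/q,\qquad\delta=\eps^{1/2-\gamma},\qquad H=\delta^{-\gamma}.
\]
Then $\eps\le\delta^2$, and Markov's inequality gives
\begin{equation}\label{eq:far}
\sum_{|y-x|>\delta}u_y(x)\le\eps^{2}\le\delta^4,\qquad x\in K .
\end{equation}
The operator $\widetilde Lf=(Lf)*\phi_\delta$ has the smooth weights $\tilde u_y=u_y*\phi_\delta$ and preserves convexity on $\frac34K$.

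We first select a point near which both the curvature created by $L$ and the number of nodes are small. For a unit vector $w$, let $v=v(w)$ be its rotation by $\pi/2$, and put $g_w(y)=\frac12(w\cdot y)^2$. The distribution
\[
\Gamma=\int_{|w|=1}\partial_v^2(Lg_w)\,dw
\]
is a positive measure on the interior of $K$. Since $\partial_v^2g_w=0$ and $|Lg_w-g_w|\le C\eps$, testing against a fixed cutoff function gives $\Gamma(\frac34K)\le C\eps$. By averaging over $\frac12K$, we find a point $x\in\frac12K$ such that
\begin{equation}\label{eq:point}
\Gamma(B(x,11\delta))\le C\delta^4,\qquad m:=\#\bigl(X\cap B(x,2\delta)\bigr)\le CN\delta^2 .
\end{equation}
For fixed $x'$, the function $w\mapsto\partial_v^2(\widetilde Lg_w)(x')$ is a nonnegative trigonometric polynomial of degree at most four. Its maximum is therefore at most $C$ times its integral, which equals $(\Gamma*\phi_\delta)(x')$. By \eqref{eq:point},
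\begin{equation}\label{eq:flat}
0\le\partial_v^2(\widetilde Lg_w)(x')\le C\delta^2,\qquad|x'-x|\le10\delta,\ |w|=1 .
\end{equation}

Let $x_j(w)=x+5j\delta v$ for $-1\le j\le2$. With the ramps \eqref{eq:ramp}, define
\[
U_j(w,t)=\Delta^2_{5\delta v}(\widetilde Lr_{w,t})(x_j(w)),\qquad j=0,1,\quad t\in\R .
\]
These functions are nonnegative. They vanish for $|t|\ge2$, because $r_{w,t}$ is then affine on $Q$. Since $\int_{-2}^2r_{w,t}\,dt-g_w$ is affine on $Q$, estimate \eqref{eq:flat} gives $\int U_j(w,t)\,dt\le C\delta^4$.

For $\xi\ne0$ and $w=\xi/|\xi|$, put
\[
a_j(\xi)=\sum_{y\in X}\tilde u_y(x_j(w))\,e^{-i\xi\cdot y/\delta},\qquad
D_j=a_{j-1}-2a_j+a_{j+1}.
\]
The second derivative of $r_{w,t}(y)$ in $t$ is the unit mass at $w\cdot y$. Hence the Fourier transform of $U_j(w,\cdot)$ at $|\xi|/\delta$ equals $-\delta^2|\xi|^{-2}D_j(\xi)$. The bound for $\int U_j\,dt$ implies
\[
|D_j(\xi)|\le C\delta^2|\xi|^2,\qquad j=0,1 .
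\]
Since $\iint U_0U_1\,dt\,dw\ge0$, Plancherel's theorem and polar coordinates also give
\[
\operatorname{Re}\int_{\R^2}D_0\overline{D_1}\,|\xi|^{-5}\,d\xi\ge0 .
\]
Fix a smooth $\omega:\R^2\to[0,1]$ that vanishes for $|\xi|\le1$ and equals one for $|\xi|\ge2$. With $\Omega(\xi)=|\xi|^{-5}\omega(\xi/H)$, the last two inequalities yield
\begin{equation}\label{eq:high}
-\operatorname{Re}\int D_0\overline{D_1}\,\Omega\le C\delta^4\int_{|\xi|\le2H}\frac{d\xi}{|\xi|}\le C\delta^4H .
\end{equation}

We show that the functions $a_j$ are almost orthogonal with respect to $\Omega$. Let $b_j$ be defined like $a_j$, with $\tilde u_y$ replaced by $u_y^0=(u_y\mathbf 1_{B(y,\delta)})*\phi_\delta$. By \eqref{eq:far}, $|a_j-b_j|\le\delta^4$, and $|a_j|,|b_j|\le2$. For $j\ne l$,
\[
\int b_j\overline{b_l}\,\Omega=\sum_{y,y'\in X}\int u^0_y(x_j(w))\,u^0_{y'}(x_l(w))\,\Omega(\xi)\,e^{-i\xi\cdot(y-y')/\delta}\,d\xi .
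\]
The function $u_y^0$ is supported in $B(y,2\delta)$, and $|x_j-x_l|\ge5\delta$. Thus only pairs with $|y-y'|\ge\delta$ contribute. Put $\mu_y=\delta^{-2}\int_{B(x,11\delta)}u_y$, so that $\sum_y\mu_y\le C$. The amplitude multiplying the exponential vanishes for $|\xi|\le H$, and its derivatives of order $k$ in $\xi$ are bounded by $C_k\mu_y\mu_{y'}|\xi|^{-5-k}$. Integrating by parts $k\ge4/\gamma$ times in the direction of $y-y'$, we obtain
\[
\Bigl|\int b_j\overline{b_l}\,\Omega\Bigr|\le CH^{-k}\le C\delta^4,\qquad j\ne l .
\]
The diagonal terms of $D_0\overline{D_1}$ are $-2|a_0|^2-2|a_1|^2$. Consequently, \eqref{eq:high} implies
\begin{equation}\label{eq:b0}
\int|b_0|^2\,\Omega\le C\delta^4H .
\end{equation}

Finally, we estimate this integral from below by the Cassels--Montgomery argument \cite{Mo}. Since $x_0(w)=x$, we have $b_0(\xi)=\sum_yc_ye^{-i\xi\cdot y/\delta}$ with constants $c_y\ge0$. At most $m$ of them are nonzero, and $\frac12\le\sum c_y\le2$. Let $H_1=16H\sqrt m$. The function $F(\xi)=\prod_{i=1}^2(1-|\xi_i|/H_1)_+$ has a nonnegative Fourier transform, so
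\[
\int F|b_0|^2\ge H_1^2\sum_yc_y^2\ge\frac{H_1^2}{4m}=64H^2 .
\]
The disk $|\xi|\le2H$ contributes at most $16\pi H^2$. On the rest of the support of $F$ we have $\Omega\ge cH_1^{-5}$. Hence
\[
\int|b_0|^2\,\Omega\ge cH^2H_1^{-5}\ge cH^{-3}m^{-5/2}.
\]
By \eqref{eq:b0}, $m\ge c(\delta H)^{-8/5}$. Now \eqref{eq:point} gives
\[
N\ge c\,\delta^{-(18-8\gamma)/5}\ge c\,\eps^{-9/5+5\gamma},
\]
which is the required bound.
\end{proof}

\begin{remark}
For $d=3$ our lower and upper exponents are $5/2$ and $27/10$, and for $d=4$ they are $7/2$ and $18/5$. We do not know the exact values. In every dimension $d\ge2$, both exponents lie strictly between the unconstrained value $d/2$ and the value $d$ of Remark~\ref{rem:grid}.
\end{remark}

\section{The associated Markov kernels}\label{s8}

A Markov kernel $U$ from $K$ to a finite set $X\subset Q$ is a family of Borel functions $u_y\ge0$, $y\in X$, with $\sum_yu_y=1$. It sends a probability measure $\mu$ on $K$ to the measure $\mu U$ with masses $\int u_y\,d\mu$. We write $\mu\le_{\mathrm{cx}}\mu'$ if $\int f\,d\mu\le\int f\,d\mu'$ for all convex $f$ on $\R^d$. The kernel \emph{preserves the convex order} if $\mu\le_{\mathrm{cx}}\mu'$ implies $\mu U\le_{\mathrm{cx}}\mu'U$. Its distortion in the quadratic Wasserstein distance is
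\[
\mathcal D(U)=\sup_\mu W_2(\mu,\mu U)=\sup_{x\in K}\Bigl(\sum_{y\in X}u_y(x)|y-x|^2\Bigr)^{1/2}.
\]
The second equality follows by using the coupling defined by $U$ and by testing with point masses.

\begin{cor}
Let $d\ge6$. For large $N$, the infimum of $\mathcal D(U)$ over all kernels that preserve the convex order and have at most $N$ target states is of exact order $N^{-1/(2d-1)}$. The lower bound holds for all $d\ge2$.
\end{cor}

\begin{proof}
A continuous convex function on a cube is a uniform limit of finite maxima of affine functions. Hence the weights of the operators in Theorem~\ref{thm:main} define kernels that preserve the convex order. Taking $q=2$ and $\eps=CN^{-2/(2d-1)}$ gives the upper bound.

Conversely, let $U$ preserve the convex order, and put $Lf=\sum_yu_yf(y)$. We may assume that $\delta=\mathcal D(U)$ is small. Comparing a measure on two points with the unit mass at its barycenter, we see that $Lf$ is convex whenever $f$ is. Any data on $X$ are the values of a difference of two convex functions, so each $u_y$ is continuous in the interior of $K$.

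The map $m(x)=\sum_yu_y(x)y$ is affine and satisfies $|m(x)-x|\le\delta$ on $K$. It is therefore invertible, and $m^{-1}(\frac12K)\subset\frac34K$. On $\frac12K$, the operator $L'f=(Lf)\circ m^{-1}$ is positive, preserves convexity and reproduces affine functions. Its second moment is a variance, so $M_2(L')\le\delta^2$ and $e(L')\le\delta^2$. Theorem~\ref{thm:lower}, with $\rho/2$ in place of $\rho$, gives $N\ge c\,\delta^{-(2d-1)}$.
\end{proof}

\end{document}
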